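# On the Optimal Constellations of $2\times2$ MIMO Gaussian Channels at Low Peak Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $2\times2$ Gaussian channel with singular values $r_p>r_m>0$ is considered under a unit peak-power constraint. We ask what its optimal input inherits from the water-filling Gaussian. As $r_p\to0$ with $t=r_m^{-2}-r_p^{-2}$ fixed, the input is shown to inherit the complex moments $(2k-1)!!\,t^k$ for as long as a distribution on a circle can have them. There are explicit algebraic numbers $1=t_1>t_2>\cdots$ such that, for $t_n<t<t_{n-1}$ and sufficiently small $r_p$, the optimal input has exactly $2n$ points, given up to $O(r_p^4)$ by a Szegő quadrature. For each $n$ and small $r_p$, one smooth curve separates the $2n$-point region from the next. If $t$ is small and $r_p\le t^{1/t}$, the number of points is within $1.02$ of $e/t$. The limiting moment matching, though not the exact count, extends to any number of antennas.

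## I. Introduction

Consider the multi-input multi-output (MIMO) capacity problem

$$\max_{P_{\mathbf X}:\ \|\mathbf X\|\le1} I(\mathbf X;\mathbf H\mathbf X+\mathbf Z),\tag{1}$$

where $\mathbf H\in\mathbb R^{2\times2}$ is known and $\mathbf Z$ is standard Gaussian. Dytso, Barletta, and Kramer [1] determined when two mass points are optimal at small peak power. They also noticed that the boundary of this region starts out along the curve where water-filling switches on its second antenna [1, Fig. 1 and Rem. 2].

This suggests a question: how much of the water-filling Gaussian survives in the peak-limited optimal input? We show that the agreement seen in [1] is the first of a sequence of moment identities, and that at low power these identities determine the optimal constellation.

### A. Problem Reformulation

Let $r_p>r_m>0$ be the singular values of $\mathbf H$. By [1, App. A], problem (1) is equivalent to maximizing $I(\mathbf X;\mathbf Y)$, with $\mathbf Y=\mathbf X+\mathbf Z$, over inputs in

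$$\mathcal E=\{\mathbf x:\ x_1^2/r_p^2+x_2^2/r_m^2\le1\}.$$

We use the variables

$$t=\frac1{r_m^2}-\frac1{r_p^2},\qquad W=\frac{X_1}{r_p}+i\,\frac{X_2}{r_m}.$$

The peak constraint is then $|W|\le1$. If it is relaxed to $\mathbb E|W|^2\le1$ and $t\le1$, water-filling makes the real and imaginary parts of $W$ independent Gaussians with variances $(1\pm t)/2$. The moment $\mathbb E[W^{2k}]$ of that input is

$$\gamma_k(t)=(2k-1)!!\,t^k,\qquad \gamma_0=1.\tag{2}$$

We use (2) as a definition for all $t\ge0$. For $t>0$ the sequence is unbounded, so a peak-limited input can follow it only for finitely many steps.

### B. Literature Review

The optimal scalar input has finite support [2], and its first transitions were studied in [3]. Recent work shows that this support changes only at the origin and grows monotonically [4], [5]. For $r_p=r_m$ the support consists of concentric circles [6], [7]. Transitions of both channels have been certified numerically [8], [9]. These results concern one radial variable and do not apply to an ellipse. General structural results for vector channels appear in [10], [11].

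The closest work is [1]. It treats the two-point region, leaves the four-point region open [1, Rem. 3], and asks how fast the support grows as $r_m\to r_p$. Its finiteness statement [1, Thm. 3] gives no bound on the number of points and is not used here.

Moment matching at low signal-to-noise ratio is a familiar idea. It leads to Gauss quadrature when the number of points is prescribed [12], and it governs entropy-constrained capacity [13] and likelihood maximization for Gaussian mixtures [14]. In our problem the number of points is free, and it is decided by the order at which matching becomes impossible. We also borrow the idea of counting zeros of the optimality condition from [15]. A squared coordinate is used for this purpose in [9].

### C. Outline and Contributions

Sec. II states the results. Sec. II-B defines the thresholds $t_n$. Sec. II-C counts the mass points for small $r_p$, and Sec. II-D locates the points and the transition curves. Sec. II-E gives the growth law $e/t$ when $r_p\le t^{1/t}$. Sec. II-F treats the low-power limit with more antennas. The proofs are in Sec. III and the appendices, and Sec. IV discusses what remains open.

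### D. Notation

Logarithms are natural. We write $J(\mathbf x)=\mathsf D(P_{\mathbf Y|\mathbf X}(\cdot|\mathbf x)\,\|\,P_{\mathbf Y})$ and $N=|\mathsf{supp}(P_{\mathbf X^\star})|$, which a priori may be infinite. The dot product is bilinear, also for complex vectors.

A vector $p\in\mathbb R^{n+1}$ is identified with the polynomial $\sum_{j=0}^np_jz^j$. It is *symmetric* if $p_{n-j}=p_j$ for all $j$, and *antisymmetric* if $p_{n-j}=-p_j$. Divided differences are written $h[w_1,\dots,w_k]$. The letter $C$ denotes a constant that may change from line to line.

## II. Main Results

### A. Karush-Kuhn-Tucker (KKT) Conditions and Symmetry

We begin with known facts.

**Lemma 1.** *Let $r_p<1$. The optimal input is unique, is invariant under a sign change of each coordinate, and lies on $\partial\mathcal E$. An input on $\partial\mathcal E$ is optimal if and only if every point of its support maximizes $J$ over $\partial\mathcal E$. The same holds for ellipsoids in $\mathbb R^d$ with semi-axes less than one.*

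*Proof.* The KKT conditions on $\mathcal E$ are standard [10], [1]. By [1, eq. (7)], the Hessian of $J$ is $\mathsf I-\mathbb E[\mathsf{Var}(\mathbf X|\mathbf Y=\mathbf x+\mathbf Z)]\succeq(1-r_p^2)\mathsf I$. Hence all maxima of $J$ are on the boundary. The optimal output is unique and Gaussian convolution is injective, which gives uniqueness and therefore symmetry. ∎

The optimal input is thus described by the law $\mu^\star$ of $W^2$, a conjugation-invariant measure on the unit circle. An atom $e^{2i\vartheta}$ of $\mu^\star$ corresponds to the points $\pm(r_p\cos\vartheta,r_m\sin\vartheta)$, which share its mass equally.

### B. Which Gaussian Moments Fit on a Circle?

Define the Toeplitz matrix $\mathsf T_n(t)=[\gamma_{|j-k|}(t)]_{j,k=0}^n$, and let $\lambda_n(t)$ be its smallest eigenvalue. Set $t_0=\infty$.

**Lemma 2.** *Let $n\ge1$.*

*(a) The function $\lambda_n$ has a unique positive zero $t_n$. The sign of $\lambda_n(t)$ is that of $t_n-t$, and $|\lambda_n(t)|\ge|t-t_n|/(2t_n)$.*

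*(b) If $0<t\le t_{n-1}$ and $p\ne0$ is symmetric, then $p^{\mathsf T}\mathsf T_n(t)p>0$.*

*(c) Every null vector of $\mathsf T_n(t_n)$ is antisymmetric, and $t_{n+1}<t_n$.*

*Proof.* See Appendix A. ∎

Restricting $\mathsf T_n$ to antisymmetric vectors gives the first thresholds.

| $n$ | $t_n$ is the least positive root of | $t_n$ |
|---|---|---|
| 1 | $1-t$ | $1$ |
| 2 | $1-3t^2$ | $0.5774$ |
| 3 | $1-t-t^2-9t^3+6t^4$ | $0.4038$ |
| 4 | $1-4t^2-75t^4+90t^6$ | $0.3103$ |

We also need the classical Szegő quadrature [16], [17, Sec. 2.2].

**Lemma 3.** *Let $c_0=1,c_1,\dots,c_{n-1}$ be real, with $\mathsf M=[c_{|j-k|}]_{j,k=0}^{n-1}\succ0$. Exactly one conjugation-invariant probability measure on the unit circle has these moments and has $n$ atoms, one of them at $1$. Its atoms are the zeros of*

$$p(z)=z^n+\sum_{j=1}^{n-1}p_jz^j-1,\quad\text{where}\quad\sum_{j=1}^{n-1}c_{|k-j|}\,p_j=c_k-c_{n-k},\ \ 1\le k<n.\tag{3}$$

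*The atom $z$ has mass $1/(\mathbf a^*\mathsf M^{-1}\mathbf a)$, where $\mathbf a=(1,z,\dots,z^{n-1})^{\mathsf T}$.*

The zeros are simple, so the atoms and masses depend smoothly on the $c_k$. For $t<t_{n-1}$, let $\mu_{n,t}$ denote this measure with $c_k=\gamma_k(t)$.

### C. When Are $2n$ Mass Points Optimal?

**Theorem 1.** *There is an absolute constant $A$ with the following property. Let $r_p\le1/3$, $n\ge1$, and $\varepsilon_n=A^n(2n)!\,r_p^4$.*

- *If $t>(1+\varepsilon_n)t_n$, then $N\le2n$.*
- *If $t<(1-\varepsilon_n)t_n$, then $N\ge2n+2$.*

*In particular, for fixed $t\in(t_n,t_{n-1})$ we have $N=2n$ for all sufficiently small $r_p$.*

*Proof.* See Sec. III-A. ∎

The case $n=1$ recovers the water-filling threshold $t=1$.

### D. On the Structure of $P_{\mathbf X^\star}$

**Theorem 2.** *Fix $n\ge1$.*

*(a) For sufficiently small $r_p$, an optimal input with $2n$ points uses $(\pm r_p,0)$. It uses $(0,\pm r_m)$ if and only if $n$ is even.*

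*(b) Fix $t\in(t_n,t_{n-1})$. As $r_p\to0$, the atoms and masses of $\mu^\star$ differ from those of $\mu_{n,t}$ by $O(r_p^4)$.*

*Proof.* See Sec. III-B. ∎

The claim about $(\pm r_p,0)$ is also stated in [1, Thm. 4]. Our proof of it is independent.

*Remark 1.* Solving (3) gives the following constellations, up to errors $O(r_p^4)$ in the angles and probabilities.

- For $1/\sqrt3<t<1$, each of $(\pm r_p,0)$ has probability $(1+t)/4$ and each of $(0,\pm r_m)$ has probability $(1-t)/4$.
- For $t_3<t<1/\sqrt3$, each of $(\pm r_p,0)$ has probability $\frac{1+t^2}{2(3-4t+3t^2)}$. The remaining mass is shared equally by the four points $(\pm r_p\cos\vartheta,\pm r_m\sin\vartheta)$, where $\cos^2\vartheta=\frac{1-3t^2}{4(1-t)}$.

*Remark 2.* The equalized output $\tilde Y=Y_1/r_p+iY_2/r_m$ satisfies $\mathbb E[e^{s\tilde Y}]=e^{-ts^2/2}\,\mathbb E[e^{sW}]$. Water-filling with two active antennas makes $\tilde Y$ circularly symmetric. In the setting of Theorem 2(b), the optimal constellation achieves $\mathbb E[\tilde Y^k]=O(r_p^4)$ for all $1\le k<N$.

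The next theorem settles the thin layers that Theorem 1 leaves undecided.

**Theorem 3.** *For each $n\ge1$ there are $\rho_n>0$ and a smooth function $\hat t_n(r_p)=t_n+O(r_p^4)$ such that, for $r_p\le\rho_n$,*

$$N\le2n\iff t\ge\hat t_n(r_p).$$

*Proof.* See Sec. III-C. ∎

*Remark 3.* For small $r_p$, the four-point region asked about in [1, Rem. 3] is therefore exactly $\hat t_2(r_p)\le t<\hat t_1(r_p)$. The proof also shows that, on each of these curves, the KKT inequality first fails at the ends of the minor axis.

### E. How Fast Does the Support Grow?

**Theorem 4.** *As $n\to\infty$,*

$$\frac e{t_n}=2n+x_0+o(1),\qquad x_0=\log\frac2{(1-e^{-2})^2}=0.9839\ldots\tag{4}$$

*Consequently, if $t$ is sufficiently small and $r_p\le t^{1/t}$, then $|N-e/t|<1.02$.*

*Proof.* See Sec. III-D. ∎

### F. More Antennas

Let $d\ge2$ and fix $0=\tau_1\le\dots\le\tau_d=t$ with $t>0$. Consider the ellipsoid with semi-axes given by

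$$r_j^{-2}=r^{-2}+\tau_j,\qquad \mathbf D=\mathrm{diag}(r_1,\dots,r_d).\tag{5}$$

Write $\mathbf X=\mathbf D\boldsymbol\Omega$, with $\boldsymbol\Omega$ on the unit sphere. Complex channels are covered by listing each singular value twice.

Let $\mathbf G\sim\mathcal N(0,\Sigma)$ with $\Sigma=\mathrm{diag}(t-\tau_j)$. For a polynomial $Q$ on the sphere, put $L(Q)=\mathbb E[\tilde Q(\mathbf G)]$, where $\tilde Q$ is the harmonic polynomial that equals $Q$ on the sphere. Adding a multiple of $\mathsf I$ to $\Sigma$ does not change $L$. Thus, when water-filling uses all antennas, $L$ records the harmonic moments of its input.

Inner products on the sphere refer to the uniform probability measure. For a measure or linear functional $\nu$, let $\nu_k$ be the spherical harmonic of degree $2k$ with $\nu(S)=\langle\nu_k,S\rangle$ for all spherical harmonics $S$ of that degree. For a function, the subscript $k$ denotes the corresponding projection.

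**Theorem 5.** *Let $n$ be the least integer such that $L(Q)\le0$ for some even polynomial $Q$ of degree at most $2n$ that is nonnegative and not identically zero on the sphere.*

*(a) Every weak limit point $\nu$ of the optimal law of $\boldsymbol\Omega$, as $r\to0$, satisfies $\nu_k=L_k$ for $k<n$. Among probability measures with this property, it minimizes $\|\nu_n-L_n\|$.*

*(b) For sufficiently small $r$, we have $N\ge2\binom{n+d-2}{d-1}$.*

*(c) For fixed $d$, we have $2nt\to e$ as $t\to0$, uniformly in the $\tau_j$.*

*Proof.* See Sec. III-E. ∎

## III. Proofs

### A. Proof of Theorem 1

We first prepare three lemmas. The first holds in any dimension. With $\mathbf D$ as in (5) and any $\boldsymbol\Omega$ on the unit sphere, define

$$K(\mathbf v)=\log\mathbb E\,e^{\mathbf v\cdot\boldsymbol\Omega},\qquad \Lambda(\mathbf v)=\log\mathbb E\,e^{\mathbf v\cdot\boldsymbol\Omega+(r^2-\|\mathbf D\boldsymbol\Omega\|^2)/2},\qquad F(\mathbf v)=\mathbb E\,\Lambda(\mathbf v+\mathbf D\mathbf Z).$$

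Writing out the output density gives

$$J(\mathbf D\boldsymbol\omega)=\tfrac12r^2+\tfrac12\|\mathbf D\boldsymbol\omega\|^2-F(\mathbf D^2\boldsymbol\omega).\tag{6}$$

**Lemma 4.** *Let $r\le1/3$. On the complex ball $\|\mathbf v\|\le1/2$, the functions $K$ and $F$ are holomorphic and bounded, and*

$$F=K+\tfrac12r^2(1-\nabla K\cdot\nabla K)+O(r^4).$$

*The bounds depend only on $d$ and on an upper bound for $t$.*

*Proof.* See Appendix B. ∎

Now take $d=2$ and $r=r_p\le1/3$, and put $\beta=r_m^2/r^2=1/(1+tr^2)$. For an input with the symmetries of Lemma 1, $F$ is even in each variable. Hence $F(\mathbf v)=\tilde F(v_1^2,v_2^2)$ with $\tilde F$ holomorphic. Setting $u=\omega_1^2\in[0,1]$ turns (6) into

$$J=\text{const}-h(r^4u),\qquad h(w)=\tilde F(w,\ r_m^4-\beta^2w)-\tfrac12t\beta w.\tag{7}$$

For real arguments, $\partial_j^2F$ is an average of variances of $\Omega_j$, so it lies in $[0,1]$. By evenness, $0\le\partial_j\tilde F\le1/2$, and so $h'\le(1-t\beta)/2$ on $[0,r^4]$. If $t\ge2$ this bound is negative, and the optimal input is uniform on $(\pm r_p,0)$. We may therefore assume $t\le2$.

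Define $\Delta(w)=\sum_{k\ge1}\Delta_kw^k$ by

$$\Delta(s^2)=\log\mathbb E[e^{sW}]-\tfrac12ts^2.$$

**Lemma 5.** *There is a holomorphic function $B(w)=\sum_{k\ge0}B_kw^k$ such that, for $|w|\le1/16$,*

$$h(w)=\Delta(w)+\tfrac12r^2-r^2w\,\Delta'(w)B(w)+O(r^4).$$

*The implied constant is absolute, and $h,\Delta,B$ are bounded on this disc by an absolute constant.*

*Proof.* See Appendix C. ∎

For the optimal input, let $c_k=\mathbb E[W^{2k}]$ and let $m=N/2$ be the support size of $\mu^\star$. Put $\sigma=1$ if $1\in\mathsf{supp}(\mu^\star)$, and $\sigma=-1$ otherwise. The next lemma is the main step.

**Lemma 6.** *There is an absolute constant $C\ge1$ such that, with $\eta_k=C^k(2k)!\,r^4$,*

$$|c_k-\gamma_k(t)|\le\eta_k\ \text{ for }k<m,\qquad \sigma\,(c_m-\gamma_m(t))\le\eta_m\ \text{ if }m<\infty.$$

*Proof.* By Lemma 1, each $z\in\mathsf{supp}(\mu^\star)$ gives a minimizer $w=r^4(1+\mathrm{Re}\,z)/2$ of $h$ on $[0,r^4]$. A conjugate pair gives an interior minimizer, where $h-\min h$ vanishes at least twice. The points $z=\pm1$ give the endpoints. Thus $h-\min h$ has at least $m$ zeros, counted with multiplicity. By Rolle's theorem, $h^{(k)}$ vanishes somewhere in $[0,r^4]$ for each $1\le k<m$.

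If $m<\infty$, list these zeros as $w_1,\dots,w_m$, with interior ones listed twice. For any other $w\in[0,r^4]$ there is a $\xi\in[0,r^4]$ with

$$0\le h(w)-\min h=\frac{h^{(m)}(\xi)}{m!}\prod_{j=1}^m(w-w_j).$$

The product has sign $-\sigma$, so $\sigma h^{(m)}(\xi)\le0$.

Lemma 5 and Cauchy's estimates give $|\Delta_j|,|B_j|\le C^{j+1}$. They also give, for all $k\ge1$ and $\xi\in[0,r^4]$,

$$\frac{h^{(k)}(\xi)}{k!}=\Delta_k-r^2\sum_{j=1}^kj\Delta_jB_{k-j}+O(C^kr^4).\tag{8}$$

It follows first that $|\Delta_k|\le C^kr^2$ for $k<m$, and that $\sigma\Delta_m\le C^mr^2$. Inserting these bounds into the sum in (8) improves them to

$$|\Delta_k|\le C^kr^4\ \ (k<m),\qquad\sigma\Delta_m\le C^mr^4.\tag{9}$$

For the last bound, either $\sigma\Delta_m\le0$ and there is nothing to prove, or $|\Delta_m|\le C^mr^2$ and the insertion applies.

It remains to pass to moments. We have

$$\sum_k\frac{c_kw^k}{(2k)!}=e^{tw/2+\Delta(w)},\qquad\sum_k\frac{\gamma_kw^k}{(2k)!}=e^{tw/2}.\tag{10}$$

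Hence $(c_k-\gamma_k)/(2k)!-\Delta_k$ is the coefficient of $w^k$ in $e^{tw/2}\big(\exp\big(\sum_{j<k}\Delta_jw^j\big)-1\big)$. For $k\le m$, (9) shows that this function is $O(r^4)$ on $|w|=1/(2C)$. Its $k$th coefficient is therefore $O(C^kr^4)$ after enlarging $C$, and the lemma follows from (9). ∎

*Proof of Theorem 1.* Let $\mathsf M_k=[c_{|j-l|}]_{j,l=0}^k$, so that $p^{\mathsf T}\mathsf M_kp=\int|p|^2d\mu^\star\ge0$.

Suppose $m>n$. Lemma 6 gives $\|\mathsf T_n(t)-\mathsf M_n\|\le n\eta_n$, so $\lambda_n(t)\ge-n\eta_n$. By Lemma 2(a), $t\le(1+2n\eta_n)t_n$.

Suppose $m\le n$. Let $p$ be the monic polynomial of degree $m$ that vanishes at the atoms of $\mu^\star$. It is real, $p_0=-\sigma$, and $p^{\mathsf T}\mathsf M_mp=0$. The two corner entries of $\mathsf T_m(t)-\mathsf M_m$ contribute $2\sigma(c_m-\gamma_m)\le2\eta_m$ to the quadratic form at $p$. The remaining entries form a matrix of norm at most $m\eta_m$. Since $\|p\|^2\ge2$,

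$$p^{\mathsf T}\mathsf T_m(t)\,p\le(m+1)\,\eta_m\|p\|^2.\tag{11}$$

Thus $\lambda_n(t)\le\lambda_m(t)\le2n\eta_n$, and Lemma 2(a) gives $t\ge(1-4n\eta_n)t_n$.

Choosing $A$ so that $\varepsilon_n\ge4n\eta_n$ for all $n$ proves both claims. ∎

### B. Proof of Theorem 2

Suppose that $m=n$ and $\sigma=-1$ along a sequence of channels with $r\to0$. Then $t<2$. By Theorem 1 we may pass to a subsequence on which $t$ tends to a finite $t^*\in[t_n,t_{n-1}]$.

The polynomial in (11) satisfies $z^np(1/z)=p_0\,p(z)$, so it is symmetric. Any limit point of $p/\|p\|$ is then a symmetric unit vector at which the form $\mathsf T_n(t^*)$ is nonpositive. This contradicts Lemma 2(b), so $\sigma=1$ for small $r$.

Nonreal atoms come in pairs, so $-1$ is an atom exactly when $n$ is even. This proves (a).

For (b), Theorem 1 and part (a) show that $\mu^\star$ is the measure of Lemma 3 for its own moments $c_1,\dots,c_{n-1}$. By Lemma 6 these equal $\gamma_k(t)+O(r^4)$. Smooth dependence on the moments finishes the proof. ∎

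### C. Proof of Theorem 3

By Theorem 1 it suffices to consider $(r,t)$ in an arbitrarily small neighborhood of $(0,t_n)$. There $N\ge2n$, because $t_n<t_{n-1}$.

*Step 1: A candidate input.* For $\mathbf c=(c_1,\dots,c_{n-1})$ near $(\gamma_k(t_n))_{k=1}^{n-1}$, let $P_{\mathbf c}$ be the symmetric input for which $W^2$ has the law of Lemma 3. Let $u_1,\dots,u_n$ be the values of $(1+\mathrm{Re}\,z)/2$ at its $n$ atoms.

Write $\mathbf D=r\,\mathrm{diag}(1,\sqrt\beta)$. The function $h$ of $P_{\mathbf c}$ is then smooth in $(r,t,\mathbf c)$, including at $r=0$, and holomorphic in $w$. Indeed, $e^\Lambda$ is a finite sum of exponentials with weights bounded below. By (15) in Appendix B, all derivatives of $\Lambda$ grow at most polynomially in $\mathrm{Re}\,\mathbf v$, so we may differentiate under the expectation defining $F$.

The following functions are therefore smooth:

$$\Phi_k=h[r^4u_1,\dots,r^4u_{k+1}]\quad(1\le k<n),\qquad R(u)=h[r^4u_1,\dots,r^4u_n,r^4u].$$

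At $r=0$ we have $h=\Delta$, so $\Phi_k=\Delta_k$ and $R=\Delta_n$. By (10), the Jacobian of $(\Delta_k)_{k<n}$ with respect to $\mathbf c$ is triangular with diagonal entries $1/(2k)!$. The implicit function theorem gives a locally unique smooth solution $\mathbf c(r,t)$ of $\Phi_1=\dots=\Phi_{n-1}=0$, with $c_k(0,t)=\gamma_k(t)$. For $n=1$ there is nothing to solve.

*Step 2: An optimality criterion.* Along this solution, Newton's interpolation formula reads

$$h(r^4u)-h(r^4u_1)=r^{4n}R(u)\prod_{j=1}^n(u-u_j).$$

The product is negative on $[0,1]$ except at the nodes. By Lemma 1, $P_{\mathbf c(r,t)}$ is optimal if and only if $R\le0$ on $[0,1]$.

Conversely, suppose $N=2n$. By Theorem 2(a) and Lemma 6, the optimal input is $P_{\mathbf c}$ for some $\mathbf c$ in our neighborhood. The KKT conditions force all $\Phi_k$ to vanish, so $\mathbf c=\mathbf c(r,t)$. Hence

$$N\le2n\iff R\le0\text{ on }[0,1].\tag{12}$$

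*Step 3: Monotonicity in $t$.* At $r=0$ the candidate is $\mu_{n,t}$. Let $c_k$ be its moments and $p$ its polynomial (3). Its moment matrix of order $n$ differs from $\mathsf T_n(t)$ only in the corners, so

$$p^{\mathsf T}\mathsf T_n(t)\,p=2(c_n-\gamma_n)=2\,(2n)!\,\Delta_n.$$

For $t<t_n$ this is at least $(t_n-t)/t_n$ by Lemma 2(a).

At $t=t_n$ it vanishes. To see this, take a nonzero null vector of $\mathsf T_n(t_n)$. It is antisymmetric, and its last entry is nonzero because $\mathsf T_{n-1}(t_n)\succ0$. After scaling it solves (3), so it equals $p$.

Therefore $R=0$ and $\partial_tR<0$ at $(r,t)=(0,t_n)$.

*Step 4: Monotonicity in $u$.* At $(0,t_n)$ we now have $c_k=\gamma_k$ for $k\le n$. The polynomial $q=(z-1)p$ is symmetric and vanishes at the atoms. By Lemma 2(b),

$$0<q^{\mathsf T}\mathsf T_{n+1}(t_n)\,q=2(\gamma_{n+1}-c_{n+1})=-2\,(2n+2)!\,\Delta_{n+1}.$$

Now $r^{-4}\partial_uR=h[r^4u_1,\dots,r^4u_n,r^4u,r^4u]$ tends to this negative number $\Delta_{n+1}$, uniformly in $u$, as $(r,t)\to(0,t_n)$. So $R$ is decreasing in $u$, and (12) reduces to $R(0)\le0$.

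By Step 3 and the implicit function theorem, this inequality is equivalent to $t\ge\hat t_n(r)$ for a smooth function $\hat t_n$. Theorem 1 gives $\hat t_n(r)=t_n+O(r^4)$. ∎

### D. Proof of Theorem 4

Stirling's formula gives

$$(2kt/e)^k\le\gamma_k(t)\le\sqrt2\,(2kt/e)^k,\tag{13}$$

and the upper bound is asymptotically exact as $k\to\infty$. Fix $x>0$ and put $t=e/(2n+x)$. Then $\gamma_k\le\sqrt2\,(k/n)^k$. As $n\to\infty$, we obtain:

- $\sum_{1\le k\le n/2}\gamma_k=O(1/n)$;
- $\gamma_{n-j}\le\sqrt2\,e^{-j/2}$ for $j\le n/2$;
- $\gamma_{n-j}\to\sqrt2\,e^{-x/2-j}$ for each fixed $j$.

By the first estimate, the entries of $\mathsf T_n(t)-\mathsf I$ with $|j-k|\le n/2$ form a matrix of norm $o(1)$. The other entries form two off-diagonal corner blocks. Up to the order of rows and columns, each block is

$$\mathsf U=\big[\gamma_{n-j-l}\,\mathbf 1\{j+l<n/2\}\big]_{0\le j,l<n/2}.$$

Hence $\lambda_n(t)=1-\|\mathsf U\|+o(1)$. By the other two estimates, $\mathsf U$ converges in Hilbert–Schmidt norm to the rank-one matrix $[\sqrt2\,e^{-x/2-j-l}]_{j,l\ge0}$. Thus

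$$\lambda_n\Big(\frac e{2n+x}\Big)\to1-\frac{\sqrt2\,e^{-x/2}}{1-e^{-2}}.$$

The limit has the sign of $x-x_0$, so Lemma 2(a) gives (4).

Now let $t\to0$ with $r\le t^{1/t}$, and consider $n=e/(2t)+O(1)$. Then

$$\log(n\varepsilon_n)\le(e-4+o(1))\,t^{-1}\log(1/t)\to-\infty.$$

Fix $\delta>0$. For small $t$, Theorem 1 and (4) give $N\le2n$ if $2n+x_0\ge e/t+\delta$, and $N\ge2n+2$ if $2n+x_0\le e/t-\delta$. Choosing the best $n$ in each case yields

$$-x_0-\delta<N-e/t<2-x_0+\delta.$$

Since $2-x_0<1.017$, the choice $\delta=0.003$ completes the proof. ∎

### E. Proof of Theorem 5

We use standard facts about spherical harmonics [18, Ch. 1]. Call $\mathbf z\in\mathbb C^d$ *null* if $\mathbf z\cdot\mathbf z=0$. For such $\mathbf z$, the polynomial $S_{\mathbf z}(\mathbf x)=(\mathbf z\cdot\mathbf x)^{2k}$ is harmonic, and

$$L(S_{\mathbf z})=(2k-1)!!\,(\mathbf z^{\mathsf T}\Sigma\mathbf z)^k.$$

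*Part (c).* For $\mathbf z=(1,0,\dots,0,i)$, the polynomial $Q=1-\mathrm{Re}\,S_{\mathbf z}$ is nonnegative on the sphere, and $L(Q)=1-\gamma_k(t)$. By (13), $n$ is finite and $2n<e/t+2$.

For the lower bound, take $\mathbf z=\mathbf f_1+i\mathbf f_2$ with $\mathbf f_1,\mathbf f_2$ orthonormal. Since $\|\Sigma-\frac t2\mathsf I\|\le t/2$, we have $|\mathbf z^{\mathsf T}\Sigma\mathbf z|\le t$. Hence $|\langle L_k,S_{\mathbf z}\rangle|\le\gamma_k(t)$.

Let $\ell_k$ be the dimension of the space of harmonics of degree $2k$. The orthogonal group acts irreducibly on this space. Averaging over the group and using Schur orthogonality gives $\|L_k\|^2\|S_{\mathbf z}\|^2\le\ell_k\gamma_k^2$. Also, $\|L_k\|_\infty\le\sqrt{\ell_k}\,\|L_k\|$ and $\|S_{\mathbf z}\|^{-2}=\binom{2k+d/2-1}{2k}$. Together these give

$$\|L_k\|_\infty\le C_d\,k^{2d}\,\gamma_k(t).$$

Fix $\delta\in(0,1)$. For $k\ge1$ with $2kt\le(1-\delta)e$, (13) gives $\gamma_k\le2kt(1-\delta)^{k-1}$. The sum of $\|L_k\|_\infty$ over these $k$ is therefore $O(t)$. For small $t$, the density $1+\sum_kL_k$, summed over the same range, is strictly positive and represents $L$ up to that degree. Hence $2nt>(1-\delta)e$, which proves (c).

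*Part (a).* Take a sequence $r\to0$ along which the optimal law converges to $\nu$. On the sphere, let $g(\boldsymbol\omega)=\max J-J(\mathbf D\boldsymbol\omega)$. This function is even and nonnegative, and it vanishes on the optimal support.

By Lemma 4, $F$ converges uniformly near $0$ to the cumulant generating function $K_\nu$ of $\nu$. Moreover, $\mathbf D^2=(r^2-tr^4)\mathsf I+r^4\Sigma+O(r^6)$. Expanding $F$ in (6) shows that, for each $k\ge1$, $g$ is uniformly within $O(r^{4k+4})$ of an even polynomial of degree at most $2k$, and

$$g_k=r^{4k}(\Gamma_k+o(1)).\tag{14}$$

Here $\Gamma_k$ is the harmonic part of the degree-$2k$ Taylor term of $K_\nu(\mathbf v)-\frac12\mathbf v^{\mathsf T}\Sigma\mathbf v$.

If $\nu_k=L_k$ for all $k\le n$, we are done. Otherwise, let $k\le n$ be the first index with $\nu_k\ne L_k$. On null vectors, the Taylor series of $e^{K_\nu(\mathbf z)}$ and $e^{\mathbf z^{\mathsf T}\Sigma\mathbf z/2}$ agree below degree $2k$. Taking logarithms and applying the Funk–Hecke formula gives

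$$\Gamma_k(\mathbf z)=\frac{(\nu-L)(S_{\mathbf z})}{(2k)!}=\kappa\,(\nu_k-L_k)(\mathbf z)$$

for null $\mathbf z$, with $\kappa>0$. A harmonic polynomial that vanishes on all null vectors is divisible by $\mathbf z\cdot\mathbf z$, and hence is zero. Therefore $\Gamma_k=\kappa(\nu_k-L_k)\ne0$.

By (14), $\|g\|_\infty$ is at least a positive multiple of $r^{4k}$. Along a subsequence, $g/\|g\|_\infty$ thus converges uniformly to a nonzero even polynomial $Q\ge0$ of degree at most $2k$. This limit satisfies $\nu(Q)=0$ and $Q_k=\alpha(\nu_k-L_k)$ for some $\alpha\ge0$. Hence

$$L(Q)=(L-\nu)(Q)=-\alpha\|\nu_k-L_k\|^2\le0.$$

The minimality of $n$ forces $k=n$ and $\alpha>0$. For any probability measure $\nu'$ with $\nu'_j=L_j$ for $j<n$,

$$0\le(\nu'-\nu)(Q)=\alpha\,\langle\nu_n-L_n,\ \nu'_n-\nu_n\rangle.$$

This implies $\|\nu'_n-L_n\|\ge\|\nu_n-L_n\|$.

*Part (b).* Consider the quadratic form $S\mapsto\mathbb E[S(\boldsymbol\Omega^\star)^2]$ on real homogeneous polynomials of degree $n-1$. By (a) it converges to $S\mapsto L(S^2)$, which is positive definite. For small $r$ its rank is therefore $\binom{n+d-2}{d-1}$. The rank is at most the number $N/2$ of antipodal pairs in the support. ∎

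## IV. Discussion and Conclusion

At low peak power, the optimal input of a $2\times2$ channel follows the complex moments of the water-filling Gaussian until their Toeplitz matrix stops being positive definite. The order at which this happens fixes the number of points, and the earlier moments fix their positions and probabilities. In particular, every positive even number is the size of an optimal constellation at arbitrarily small power.

Theorem 4 answers the growth question of [1] only in a joint limit. For fixed $r_p$, the error $\varepsilon_n$ is small for only finitely many $n$. We therefore make no claim that the law $e/t$ persists as $r_m\to r_p$ with $r_p$ fixed. We have also not computed the constants $A$ and $\rho_n$.

Two further questions arise. Does each curve $\hat t_n$ continue through the whole range $r_p\le\sqrt2$ studied in [1]? For $d\ge3$, when does the minimization in Theorem 5(a) determine the limit uniquely?

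## Appendix A: Proof of Lemma 2

(a) For $0\le\rho<1$ we have $[\rho^{|j-k|}]\succeq\frac{1-\rho}{1+\rho}\mathsf I$, since $\frac{1-\rho}{1+\rho}$ is the minimum of the Poisson kernel. The entrywise product of this matrix with $\mathsf T_n(t)-\lambda_n(t)\mathsf I\succeq0$ is $\mathsf T_n(\rho t)-\lambda_n(t)\mathsf I$. The Schur product theorem gives

$$\lambda_n(\rho t)-\lambda_n(t)\ge\big(1-\lambda_n(t)\big)\frac{1-\rho}{1+\rho}.$$

Since $\lambda_n(0)=1$ and $\lambda_n(t)\le\lambda_1(t)=1-t$, a zero $t_n\in(0,1]$ exists. Apply the inequality with $t_n$ as the larger argument, and then as the smaller one. This yields

$$\lambda_n(t)\ge\frac{t_n-t}{t_n+t}\quad(t<t_n),\qquad\lambda_n(t)\le-\frac{t-t_n}{2t_n}\quad(t>t_n).$$

(b) Write $\mathsf T=\mathsf T_n(t)$ and put $\tilde p_j=\mathrm{sgn}(n/2-j)\,p_j$. This vector is antisymmetric and $\mathsf T$ commutes with reversal, so $p^{\mathsf T}\mathsf T\tilde p=0$. The last entry of $p+\tilde p$ is zero and $\mathsf T_{n-1}(t)\succeq0$. Hence

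$$p^{\mathsf T}\mathsf Tp+\tilde p^{\mathsf T}\mathsf T\tilde p\ge0.$$

In the difference of the two forms, pairs of indices strictly on the same side of $n/2$ cancel. Every other pair satisfies $|j-k|=|j-n/2|+|k-n/2|$. Also, $\gamma_k(t)=\mathbb E[V^k]$ for $V=tZ_1^2$. Therefore

$$p^{\mathsf T}\mathsf Tp-\tilde p^{\mathsf T}\mathsf T\tilde p=\mathbb E\Big[\Big(p_{n/2}+2\sum_{j<n/2}p_jV^{n/2-j}\Big)^2\Big]>0,$$

where $p_{n/2}=0$ for odd $n$. The inequality is strict because $V$ has a density. Adding the two displays proves (b).

(c) We have $t_n\le t_{n-1}$ because $\lambda_n\le\lambda_{n-1}$. The symmetric part of a null vector of $\mathsf T_n(t_n)$ is again null, so it is zero by (b).

Suppose $t_{n+1}=t_n$, and let $p\ne0$ be such a null vector. Then $p(z)$ and $zp(z)$ are both null for $\mathsf T_{n+1}(t_n)\succeq0$. Their difference is symmetric and nonzero, which contradicts (b). ∎

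## Appendix B: Proof of Lemma 4

For $\|\mathrm{Im}\,\mathbf v\|\le1$, the inequality $\cos1>1/2$ gives

$$\mathrm{Re}\,e^{\mathbf v\cdot\boldsymbol\Omega}\ge\tfrac12\,|e^{\mathbf v\cdot\boldsymbol\Omega}|.\tag{15}$$

Thus $K$ and $\Lambda$ are holomorphic in this tube, with first partial derivatives bounded by $2$. Since $\mathbf D\mathbf Z$ is real, $F$ is holomorphic there too. By Cauchy's estimates, the derivatives of $K$ of orders one to four are uniformly bounded for $\|\mathrm{Im}\,\mathbf v\|\le1/2$. Also, $K(0)=0$.

The extra term in the exponent defining $\Lambda$ lies in $[0,tr^4/2]$. Multiply it by a parameter in $[0,1]$ and differentiate with respect to that parameter. By (15), this gives $|\Lambda-K|\le tr^4$ throughout the tube.

Taylor's formula in the real increment $\mathbf D\mathbf Z$ now gives

$$F=K+\tfrac12\sum_jr_j^2\,\partial_j^2K+O(r^4)=K+\tfrac12r^2\,\nabla^2K+O(r^4),$$

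where $\nabla^2$ is the Laplacian. Finally, $\|\boldsymbol\Omega\|=1$ implies $\nabla^2e^K=e^K$, that is, $\nabla^2K=1-\nabla K\cdot\nabla K$. ∎

## Appendix C: Proof of Lemma 5

By Lemma 4, $\tilde F$ is bounded and holomorphic on $|w_1|+|w_2|<1/4$. For $w=s^2$ with $|s|\le1/4$, its argument in (7) stays in a fixed compact subset of this domain. Dropping $r_m^4$ therefore costs $O(r^4)$:

$$h(s^2)=F(s,i\beta s)-\tfrac12t\beta s^2+O(r^4).$$

Put $K_\pm=(\partial_1K\pm i\partial_2K)(s,is)$, so that $\nabla K\cdot\nabla K=K_+K_-$ at $(s,is)$. Note that $K(s,is)=\log\mathbb E[e^{sW}]$ and $\beta=1-tr^2+O(r^4)$. Lemma 4 gives

$$\begin{aligned}h(s^2)&=\Delta(s^2)+\tfrac12r^2\big[1-K_+K_--ts(K_+-K_-)+t^2s^2\big]+O(r^4)\\&=\Delta(s^2)+\tfrac12r^2\big[1-(K_+-ts)(K_-+ts)\big]+O(r^4).\end{aligned}$$

The first factor is $K_+-ts=2s\,\Delta'(s^2)$. The second factor is odd, holomorphic, and bounded, so it equals $sB(s^2)$ with $B$ holomorphic. The maximum principle bounds $B$, which proves the lemma. ∎
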